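\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{operation}[theorem]{Operation}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}

\title{Exact Inference in Less Than $2^{\omega n/3}$ Time for Pairwise Boolean Models with Integer Potentials of Polynomial Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When every pair of $n$ boolean variables shares a factor, the junction tree algorithm takes time at least $2^n$. Williams's algorithm lowers this to about $2^{\omega n/3}$, where $\omega$ is the exponent of matrix multiplication. With the recent bound $\omega\le 9/4$ this is $1.682^n$. We give two deterministic architectures that compute the partition function and all marginals exactly, for pairwise factors whose entries are integers of polynomially many bits. The first, GRID-1, takes time $O(1.665^n)$ and uses no fast matrix multiplication. The second, GRID-2, takes time $O(2^{(\omega/3-0.0015)n})$ whatever the value of $\omega$, and $O(1.64^n)$ given $\omega\le 9/4$. The same bounds hold for MAX-CUT and MAX-2-SAT with polynomially bounded integer weights. Both architectures rest on faster multipoint evaluation of multilinear polynomials over the integers. Given $\omega\le9/4$, a polynomial with $N=2^n$ coefficients is evaluated at $N$ points in time $N^{1.444}$, times a polynomial in the bit length.
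\end{abstract}

\section{Introduction}
The Shafer-Shenoy \cite{SS} and Hugin \cite{JLO} architectures visit all labellings of a junction tree vertex $C$ once for each neighbour of $C$. Pasteris \cite{Pas} removed this dependence on the degree. His architecture ARCH-2 changes basis once, to the \emph{m-dual} (the inclusion-exclusion format of \cite{SG}), after which each neighbour reads only the few entries that concern it. There remains the cost $2^{|C|}$ of the vertex itself. The basic case is a model with a factor on every pair of its $n$ variables, whose junction tree is a single vertex. For this case Williams \cite{Wil}, and Koivisto \cite{Koi} in sum-product form, obtained the exponent $\omega/3$. As far as we know, the bound for dense models has since improved only through $\omega$, most recently through the bound $\omega\le9/4$ of the preprint \cite{OAI}.

This paper introduces two architectures that do better. GRID-1 has an exponent below $0.735$, and so is faster than Williams's algorithm run with $\omega=9/4$, although it uses no fast matrix multiplication. GRID-2 adds matrix multiplication and has an exponent strictly below $\omega/3$, even if $\omega=2$.

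Both follow the plan of ARCH-2 for a harder kind of query. Split the variables into two sets. Each labelling of the second set exerts soft evidence on the first, and we seek duals of the potential on the first set from which the weight of any soft evidence can be found by reading few entries. This is multipoint evaluation of a multilinear polynomial. The almost linear time algorithms for multipoint evaluation \cite{KU,BGKM,BGGKU} need a large degree in each variable. For $N$ multilinear coefficients and $N$ points, the method of N\"usken and Ziegler \cite{NZ} takes time at least $N^{3/2}$, however fast matrices are multiplied. We go below this as well.

Our first step, Theorem \ref{thm:jets}, adapts known ideas. The curves are those of Bj\"orklund, Kaski and Williams \cite{BKW}, and interpolation with multiplicities is used for evaluation in \cite{BGKM,BGGKU}. The closest work is \cite{HC}, which combines these two tools with complementation of multilinear polynomials in order to count Hamiltonian cycles and perfect matchings. Henzinger and Ragavan \cite{HR} recover derivatives from a table of values by finite differences. Our contribution is the pair of covering results, Theorems \ref{thm:grids} and \ref{thm:balls}, and their use for inference. Their main feature is that the basis is chosen \emph{after} the set of differentiated variables is known. Mixing several decompositions of a tensor power is in the spirit of \cite{AGP}. Covering correlated pairs by Hamming balls comes from nearest neighbour search \cite{MO}, and hashing is combined with matrix multiplication in \cite{AZ}.

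Unlike \cite{Pas}, we do not assume unit-cost real arithmetic. Our algorithms run on a random access machine and reduce integers modulo primes. We make no claim for general factors on three or more variables, or for an arbitrary junction tree of a given width.

Section \ref{sec:pre} fixes notation. Section \ref{sec:prob} states the results and reduces inference to one operation, for which Section \ref{sec:old} reviews the known methods. Sections \ref{sec:one} and \ref{sec:two} present GRID-1 and GRID-2 over a prime field. Section \ref{sec:zero} deals with zeros and integers, and Section \ref{sec:imp} gives two implementation details.

\section{Preliminaries}\label{sec:pre}
\subsection{Basic Notation}
Logarithms have base $2$. We write $H$ for the binary entropy function and put $H^*(\theta):=H(\min\{\theta,1/2\})$, which is concave. For probability vectors, $D(a\|\nu):=\sum_ia_i\log(a_i/\nu_i)$. For numbers, $D(\theta\|\eta)$ means $D((\theta,1-\theta)\|(\eta,1-\eta))$. The exponent $\omega$ is that of the complex field.

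The symbols $\lesssim$ and $\approx$ denote inequality and equality up to factors polynomial in a block size $k$. We use two standard estimates. Let $0\le i\le j\le k$ with $i=\theta j+O(1)$ and $\theta\in[0,1]$. In $j$ independent trials of fixed success probability $\eta\in(0,1)$, the probability of exactly $i$ successes is $\approx2^{-jD(\theta\|\eta)}$. A Hamming ball of radius $\theta j+O(1)$ in $\{0,1\}^j$ has $\lesssim2^{jH^*(\theta)}$ points.

\subsection{Potentials}
A \emph{potential} on a set $X$ is a map from the subsets of $X$ into the integers or into a field $\F$. The \emph{product} of a potential $\Phi$ on $X$ and a potential $\Psi$ on $X'$ is the potential $Y\mapsto\Phi(Y\cap X)\Psi(Y\cap X')$ on $X\cup X'$. For disjoint sets this is the tensor product. For two potentials on $X$ we put
\[
\pair{\Phi}{\Psi}:=\sum_{Y\subseteq X}\Phi(Y)\Psi(Y).
\]
A point $z\in\F^X$ gives the potential $[z](Y):=\prod_{x\in Y}z_x$. Thus $\pair{\Phi}{[z]}$ is the value at $z$ of the multilinear polynomial whose coefficients are the entries of $\Phi$.

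An \emph{evidence} on $X$ is a product $E=\prod_{x\in X}E_x$, where $E_x$ is a potential on $\{x\}$. It is stored as the $2|X|$ \emph{entries} $e^0_x:=E_x(\emptyset)$ and $e^1_x:=E_x(\{x\})$.

\subsection{Factorisations}
A \emph{pairwise factorisation} on $S$ has one factor for each subset of $S$ of size one or two. Each factor is a potential on that subset whose entries are nonnegative integers of at most $\lambda$ bits, where $\lambda\ge2$. Let $\Gamma$ be the product of the factors. The \emph{partition function} is $Z:=\sum_{Y\subseteq S}\Gamma(Y)$. When $Z\ne0$, the \emph{marginal} of $x$ is $Z^{-1}\sum_{Y\ni x}\Gamma(Y)$.

\section{The Inference Problem}\label{sec:prob}
Both architectures are ways of performing the following operation.

\begin{operation}\label{op}
We are given a potential $\Phi$ and evidences $E_1,\dots,E_m$ on a set $X$ of size $n$. All entries are integers of at most $\lambda$ bits. We must compute $\pair{\Phi}{E_j}$ for every $j$.
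\end{operation}

\begin{definition}
An architecture has \emph{exponents} $(A,B)$ if, for every fixed $\varepsilon>0$, it performs Operation \ref{op} deterministically in time $2^{\varepsilon n}(2^{An}+m2^{Bn})\lambda^{O(1)}$ and space $2^{\varepsilon n}(2^n+m)\lambda^{O(1)}$.
\end{definition}

Sections \ref{sec:one} to \ref{sec:imp} prove the next theorem.

\begin{theorem}\label{thm:op}
GRID-1 has exponents $(1.2010,\,0.5669)$ and uses no fast matrix multiplication. GRID-2 has exponents $(u+\omega v,\ u-u'+(\omega-1)v)$ for each of the following triples $(u,u',v)$:
\[
(0.2063,\,0.1569,\,0.4219),\qquad(0.6986,\,0.4902,\,0.2374),\qquad(0.9260,\,0.7672,\,0.2275).
\]
\end{theorem}

From it we obtain our main result.

\begin{theorem}\label{thm:main}
For a pairwise factorisation on $n$ variables with $\lambda$-bit integer entries, the partition function and all marginals can be computed exactly and deterministically within each of the following bounds:
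\begin{enumerate}
\item time $1.665^n\lambda^{O(1)}$ and space $1.53^n\lambda^{O(1)}$, without fast matrix multiplication;
\item time $2^{(\omega/3-0.0015)n}\lambda^{O(1)}$;
\item time $1.64^n\lambda^{O(1)}$ and space $1.5^n\lambda^{O(1)}$, given $\omega\le9/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take exponents $(A,B)$ from Theorem \ref{thm:op} and put $\alpha:=1/(1+A-B)$. Note that $A\ge1$ and $\alpha\ge1/2$. Choose $X\subseteq S$ of size $\lceil\alpha n\rceil$, and let $\Phi$ be the product of the factors inside $X$. Fix $Y\subseteq S\setminus X$. The factors inside $S\setminus X$ now multiply to a number $\Gamma'(Y)$. Every factor that meets both $X$ and $S\setminus X$ becomes a potential on one variable of $X$, so these factors multiply to an evidence $E_Y$. All these numbers have $O(n^2\lambda)$ bits, and
\[
Z=\sum_{Y\subseteq S\setminus X}\Gamma'(Y)\pair{\Phi}{E_Y}.
\]
This is one instance of Operation \ref{op}, with $m\le2^{(1-\alpha)n}$. We have $1-\alpha+\alpha B=\alpha A$. Up to an arbitrarily small addition, the space exponent is therefore $\alpha$ and the time exponent is
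\begin{equation}\label{eq:gamma}
\gamma:=\frac{A}{1+A-B}.
\end{equation}
The numerator of the marginal of $x$ is the partition function obtained by setting to zero the entry at $\emptyset$ of the factor on $\{x\}$. So $n+1$ runs suffice.

For GRID-1 we get $\alpha<0.612<\log1.53$ and $\gamma=1.2010/1.6341<0.735<\log1.665$.

The first triple gives $\gamma=(0.2063+0.4219\,\omega)/1.5788$. At $\omega=2$ this is below $0.66513<2/3-0.0015$, and its slope in $\omega$ is below $1/3$.

The second triple gives $\alpha<0.579<\log 1.5$ and $\gamma=(0.6986+0.2374\,\omega)/1.7276$. For $\omega\le9/4$ this is below $0.7136<\log1.64$.
\end{proof}

\begin{corollary}
Consider constraints on at most two of $n$ boolean variables, with nonnegative integer weights of total $W\ge2$, as in MAX-CUT and MAX-2-SAT. The number of labellings of each satisfied weight, and hence the optimum, can be computed within the bounds of Theorem \ref{thm:main}, with $W$ in place of $\lambda$.
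\end{corollary}

\begin{proof}
Let a constraint of weight $w$ contribute the factor $2^{(n+1)w}$ when it is satisfied, and $1$ otherwise. The required numbers are the digits of $Z$ in base $2^{n+1}$. The strict inequalities above absorb factors polynomial in $n$.
\end{proof}

\begin{corollary}
Assume $\omega\le9/4$. Then Operation \ref{op} with $m=N:=2^n$ takes time $N^{1.444}\lambda^{O(1)}$. Moreover, consider a model with $\ell$ layers of $w$ boolean variables, an arbitrary potential on each layer, and pairwise factors between consecutive layers, all with nonnegative $\lambda$-bit integer entries. Its marginals can be computed in time $2^{1.444w}(\ell\lambda)^{O(1)}$.
\end{corollary}

\begin{proof}
The third triple gives $A<1.438$ and $B<0.4432$. In the layered model, passing the message from one layer to the next is one instance of Operation \ref{op} with $n=w$ and $m=2^w$, on integers of $O(\ell w^2\lambda)$ bits. This gives $Z$, and the marginals follow as before.
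\end{proof}

For comparison, the junction tree whose vertices are pairs of consecutive layers costs at least $2^{2w}$ per vertex.

\section{Direct Evaluation and Matrix Multiplication}\label{sec:old}
Computing each $\pair{\Phi}{E_j}$ separately has exponents $(1,1)$, for which \eqref{eq:gamma} gives $\gamma=1$. The known improvement rests on the following lemma.

\begin{lemma}\label{lem:mm}
Fix $\varepsilon>0$ and work modulo a sufficiently large prime. Given a $K\times K$ matrix $M$ and $m$ pairs of vectors $(f_j,f'_j)$, the numbers $f_j^{\top}Mf'_j$ can be computed with $O((m/K+1)K^{\omega+\varepsilon})$ field operations and $O(K^2)$ field elements of working space.
\end{lemma}

\begin{proof}
Take the pairs $K$ at a time. One square matrix product gives all the $f_j^\top M$ of a batch, and $K$ inner products finish it. The exponent $\omega$ is unchanged by field extensions \cite[Chapter 15]{BCS}, so there is a recursive bilinear algorithm over the rationals with exponent below $\omega+\varepsilon$. It works modulo every prime that divides none of its finitely many denominators.
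\end{proof}

Splitting $X$ into halves turns $\Phi$ into a matrix with $K=2^{n/2}$, and an evidence into a pair of vectors. The exponents are $(\omega/2,(\omega-1)/2)$, and \eqref{eq:gamma} gives Williams's $\omega/3$.

\section{GRID-1}\label{sec:one}
In this section and the next we fix integers $r\ge3$ and $L$, and put
\[
\delta:=\frac1{2r}.
\]
We assume that $n$ is large and divisible by $2rL$. This can be arranged by adding a constant number of variables, with $\Phi$ zero on sets containing them and with evidence entries $1$. We split $X$ into \emph{blocks} $X_1,\dots,X_L$ of size $k:=n/L$. The constant in a bound $2^{O(k)}$ never depends on $L$. Such a factor absorbs polynomials in $n$, and is at most $2^{\varepsilon n}$ when $L$ is large enough.

Until Section \ref{sec:zero} we work in the field $\F$ of a prime order $P>n^2$ with $r\mid P-1$, and we assume that no entry of an evidence is zero. Factors polynomial in $P$ are left out of the time and space bounds. The set
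\[
\Omega:=\{\zeta-1:\zeta\in\F,\ \zeta^r=1\}
\]
has exactly $r$ elements.

\subsection{The g-Dual}
\begin{definition}
A \emph{grid} on $X$ is a set $G=\prod_{x\in X}G_x$, where each $G_x\subseteq\F$ has two elements. The \emph{g-dual} of $\Phi$ on $G$ is the table of the values $\pair{\Phi}{[z]}$ for $z\in G$.
\end{definition}

If $G_x=\{y,y'\}$ then $(1,y)$ and $(1,y')$ form a basis of the potentials on $\{x\}$. Hence the $[z]$ with $z\in G$ form a basis of the potentials on $X$. The m-dual is the same construction with the basis $(1,1),(0,1)$. Either dual is computed in $O(n2^n)$ operations by changing basis in one variable at a time.

\subsection{Jets}
A typical evidence involves every basis element of a given grid. We first replace it by potentials that lie in much smaller spaces.

\begin{definition}
Let $p\in\F^{X_l}$. For $I\subseteq X_l$ let
\[
V(p,I):=\spn\{[z]:z\in\F^{X_l},\ z_x=p_x\text{ for all }x\notin I\}.
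\]
For $0\le d\le k$ the \emph{jet space} $J(p,d)$ is the sum of the spaces $V(p,I)$ with $|I|=d$.
\end{definition}

Thus $V(p,I)$ consists of the products of an arbitrary potential on $I$ with the potentials $(1,p_x)$ for $x\notin I$. The space $J(p,d)$ grows with $d$.

\begin{theorem}\label{thm:jets}
From $\Phi$ we can compute $n+1$ potentials on $X$, called its \emph{slices}, in time $n^{O(1)}2^n$, so that the following holds. Given an evidence $E$, we can in time $2^{O(k)}$ write $\pair{\Phi}{E}$ as a sum of at most $P(n+1)^{L+1}$ \emph{terms}
\[
\pair{\Phi'}{\Psi_1\Psi_2\cdots\Psi_L}.
\]
In each term $\Phi'$ is a slice and $\Psi_l\in J(p_l,d_l)$, where $p_l\in\Omega^{X_l}$ and $\sum_ld_l=\delta n$. The $\Psi_l$, $p_l$ and $d_l$ are given explicitly.
\end{theorem}

\begin{proof}
For $0\le h\le n$, let $\Phi_h$ agree with $\Phi$ on sets of size $h$ and vanish elsewhere. If $h\le n/2$, the $h$-th slice is $\Phi':=\Phi_h$, and
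\[
\pair{\Phi_h}{E}=\Big(\prod_xe^0_x\Big)\pair{\Phi'}{[q]},\qquad q_x:=e^1_x/e^0_x.
\]
If $h>n/2$, the slice is $\Phi'(Y):=\Phi_h(X\setminus Y)$, and the same identity holds with $e^0$ and $e^1$ exchanged. So it suffices to treat $\pair{\Phi'}{[q]}$, where $\Phi'$ is supported on sets of a single size $h\le n/2$.

Put $s:=(P-1)/r$ and define the polynomials
\[
z_x(t):=(1+q_xt)^s-1,\qquad F(t):=\pair{\Phi'}{[z(t)]}.
\]
Then $\deg F\le sh$. Since $z_x(t)\equiv sq_xt\pmod{t^2}$, the coefficient of $t^h$ in $F$ is $s^h\pair{\Phi'}{[q]}$. Also $s\neq0$ in $\F$.

Call $t_0\in\F$ a \emph{node} if $1+q_xt_0\ne0$ for all $x$. There are at least $P-n$ nodes. At a node $(1+q_xt_0)^{sr}=1$, so $z(t_0)\in\Omega^X$. Put $\mu:=\lfloor h/r\rfloor\le\delta n$. Since $P>n^2\ge n(h+1)$, we have
\[
(\mu+1)(P-n)\ge\frac{(h+1)(P-n)}r>\frac{h(P-1)}r=sh.
\]
A polynomial of degree at most $sh$ with a zero of order $\mu+1$ at every node is therefore zero. It follows that $\pair{\Phi'}{[q]}$ is a linear combination of the coefficients of $\xi^\kappa$ in $F(t_0+\xi)$, over all nodes $t_0$ and all $\kappa\le\mu$. The multipliers depend only on $h$ and the set of nodes. We find them by Gaussian elimination.

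The coefficient of $\xi^\kappa$ in $F(t_0+\xi)$ is
\[
\sum_{\kappa_1+\dots+\kappa_L=\kappa}\pair{\Phi'}{\Psi_1\cdots\Psi_L},
\]
where $\Psi_l$ is the coefficient of $\xi^{\kappa_l}$ in the product of the potentials $(1,z_x(t_0+\xi))$ over $x\in X_l$. Expand this product. In each contribution to $\xi^{\kappa_l}$, all but at most $\kappa_l$ of the variables supply their constant coefficient $(1,z_x(t_0))$. Hence $\Psi_l\in J(p_l,d_l)$, where $p_l$ is the restriction of $z(t_0)$ to $X_l$ and $d_l:=\min\{\kappa_l,k\}$.

The $d_l$ sum to at most $\delta n$, and we increase them until they sum to exactly $\delta n$. All scalar multipliers are absorbed into $\Psi_1$. There are $n+1$ slices, at most $P$ nodes for each, and at most $(n+1)^L$ vectors $(\kappa_l)$.
\end{proof}

\subsection{Covering Jets by Grids}
We need a sampling lemma, which is proved in Section \ref{sec:imp}.

\begin{lemma}\label{lem:sample}
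Suppose we have sets of \emph{objects}, \emph{patterns} and \emph{tests}, each of size $2^{O(k)}$, and two relations decidable in time $2^{O(k)}$: a test may \emph{serve} an object and may \emph{touch} a pattern. Suppose each object is served by at least a fraction $\pi>0$ of the tests, and each pattern is touched by at most a fraction $\pi'\ge\pi$. Then in time $2^{O(k)}$ we can find a list of $O(k/\pi)$ tests that serves every object and touches each pattern $O(k\pi'/\pi)$ times.
\end{lemma}

Fix parameters $\phi_0,\phi_1\in(0,1)$. For $\tau\in[0,1]$ put $\phi:=(1-\tau)\phi_0+\tau\phi_1$ and
\begin{align*}
\sigma(\tau)&:=(1-\tau)D(\phi_0\|2/r)+\tau D(\phi_1\|2/r),\\
\sigma'(\tau)&:=D(\phi\|2/r),\\
\rho(\tau)&:=\sigma(\tau)-\sigma'(\tau)+1-\phi+\phi H^*(\tau\phi_1/\phi).
\end{align*}
The function $\sigma$ is affine and $\sigma'$ is convex. The last summand of $\rho$ is the perspective of a concave function, evaluated along a line. So $\rho$ is concave.

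Fix a block $X_l$ and an integer $d=\tau k$, and put $g:=\lfloor\phi_0(k-d)\rfloor$ and $g':=\lfloor\phi_1d\rfloor$. Let $p\in\Omega^{X_l}$ and let $G\subseteq\Omega^{X_l}$ be a grid. A variable $x$ is \emph{kept} if $p_x\in G_x$. The grid \emph{touches} $p$ if exactly $g+g'$ variables are kept. In that case we let $\mathcal N(G,p)$ be the set of $z\in G$ that differ from $p$ in at most $g'$ kept variables.

\begin{theorem}\label{thm:grids}
In time $2^{O(k)}$ we can find a list of $\lesssim2^{k\sigma(\tau)}$ grids such that, for every $p\in\Omega^{X_l}$:
\begin{enumerate}
\item $p$ is touched by $\lesssim2^{k(\sigma(\tau)-\sigma'(\tau))}$ grids of the list;
\item the sets $\mathcal N(G,p)$ of these grids have total size $\lesssim2^{k\rho(\tau)}$;
\item $J(p,d)$ lies in the span of the potentials $[z]$ with $z$ in these sets.
\end{enumerate}
\end{theorem}

\begin{proof}
The tests are the grids inside $\Omega^{X_l}$, the patterns are the points $p$, and the objects are the pairs $(p,I)$ with $|I|=d$. A grid serves $(p,I)$ if it keeps exactly $g$ variables outside $I$ and exactly $g'$ inside $I$. Such a grid touches $p$.

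A uniformly random grid keeps each variable independently with probability $2/r$. So it serves a given object with probability $\approx2^{-k\sigma(\tau)}$, and touches a given pattern with probability $\approx2^{-k\sigma'(\tau)}$. Lemma \ref{lem:sample} gives the list and item 1. Item 2 follows from
\[
|\mathcal N(G,p)|=2^{k-g-g'}\sum_{i\le g'}\binom{g+g'}{i}\lesssim2^{k(1-\phi+\phi H^*(\tau\phi_1/\phi))}.
\]

For item 3, take $I$ of size $d$ and a listed grid $G$ that serves $(p,I)$. Expand an element of $V(p,I)$ in the basis given by $G$. At a kept variable $x\notin I$, the potential $(1,p_x)$ is already a basis vector. So every $z$ in the expansion agrees with $p$ at all kept variables outside $I$. Only $g'$ kept variables lie inside $I$, and hence $z\in\mathcal N(G,p)$.
\end{proof}

\subsection{Performing Operation \ref{op}}
\begin{algorithm}\label{alg:one}{\bf GRID-1:}
\begin{enumerate}
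\item Compute the slices, and the lists of Theorem \ref{thm:grids} for every block and every $d$.
\item Replace each evidence by its terms. Group the terms into \emph{classes} according to $(\Phi',d_1,\dots,d_L)$.
\item For each term and each block, solve a linear system to write
\[
\Psi_l=\sum_{G}\ \sum_{z\in\mathcal N(G,p_l)}\psi_l(G,z)\,[z],
\]
where $G$ runs over the grids that touch $p_l$ in the list for $d_l$. The term \emph{uses} these grids.
\item For each class and each tuple $(G_1,\dots,G_L)$ from its lists, compute the g-dual of $\Phi'$ on $G_1\times\dots\times G_L$. For each term of the class that uses all of $G_1,\dots,G_L$, add
\begin{equation}\label{eq:piece}
\sum_{z_1,\dots,z_L}\pair{\Phi'}{[(z_1,\dots,z_L)]}\prod_{l=1}^L\psi_l(G_l,z_l)
\end{equation}
to the answer for its evidence. Here $z_l$ runs over $\mathcal N(G_l,p_l)$.
\end{enumerate}
\end{algorithm}

The systems in Step 3 are solvable by Theorem \ref{thm:grids}. By multilinearity, the quantities \eqref{eq:piece} of a term add up to $\pair{\Phi'}{\Psi_1\cdots\Psi_L}$. The answers are therefore correct by Theorem \ref{thm:jets}.

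\subsection{Time and Space Complexity}
Steps 1 to 3 take time $(2^n+m)2^{O(k)}$, and there are polynomially many classes. Within a class, the numbers $\tau_l:=d_l/k$ have mean $\delta$. Since $\sigma$ is affine, the class has $\lesssim2^{\sigma(\delta)n}$ tuples of grids. Since $\rho$ is concave, the sums \eqref{eq:piece} of one term have $\lesssim2^{\rho(\delta)n}$ summands altogether. The time is thus
\[
2^{O(k)}\big(2^{(1+\sigma(\delta))n}+m2^{\rho(\delta)n}\big).
\]
Section \ref{sec:imp} shows how to find the terms that use each tuple within this time. Only one g-dual is held at any moment, so the space is $(2^n+m)2^{O(k)}$.

Take $r=5$, $\phi_0=2/3$ and $\phi_1=1/5$. At $\tau=\delta=1/10$ we have $\phi=0.62$ and
\[
\sigma<0.20099,\qquad\sigma'>0.14159,\qquad\phi H^*(\tau\phi_1/\phi)=0.62\,H(1/31)<0.12747.
\]
Hence $1+\sigma<1.2010$ and $\rho<0.5669$, as Theorem \ref{thm:op} requires.

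\section{GRID-2}\label{sec:two}
GRID-1 evaluates each sum \eqref{eq:piece} separately. GRID-2 cuts these sums into pieces, in such a way that many pieces read the same small part of a g-dual, and then applies Lemma \ref{lem:mm}.

\subsection{Covering Jets by Balls}
The parameters are now a number $\theta\in(0,1)$ and two probability vectors $a=(a_1,a_2,a_3)$ and $b=(b_1,b_2,b_3)$ with positive entries and $b_1\ge b_2$. Let $\nu:=(1/r,1/r,1-2/r)$. For $\tau\in[0,1]$ put $c:=(1-\tau)a+\tau b$ and
\begin{align*}
u(\tau)&:=(1-\tau)D(a\|\nu)+\tau D(b\|\nu)+c_3(1-H(\theta)),&u'(\tau)&:=D(c\|\nu),\\
\beta(\tau)&:=(1-\tau)a_2+\tau b_1+c_3\theta,&v(\tau)&:=\tfrac12H^*(\beta(\tau)).
\end{align*}
Then $u$ is affine, $u'$ is convex and $v$ is concave.

We use the grids of Theorem \ref{thm:grids} with $\phi_0:=a_1+a_2$ and $\phi_1:=b_1+b_2$, so that $\phi=1-c_3$. Put $\theta_0:=a_2/\phi_0$ and $\theta_1:=b_2/\phi_1\le1/2$. The chain rule for $D$ gives
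\begin{align}
u-\sigma&=(1-\tau)\phi_0(1-H(\theta_0))+\tau\phi_1(1-H(\theta_1))+c_3(1-H(\theta)),\label{eq:u}\\
u'-\sigma'&=\phi\,(1-H(c_2/\phi)).\label{eq:up}
\end{align}
The weights $(1-\tau)\phi_0$, $\tau\phi_1$ and $c_3$ sum to one, and $\beta$ is the mean of $\theta_0$, $1-\theta_1$ and $\theta$ under these weights. So \eqref{eq:u} and the concavity of $H$ give
\begin{equation}\label{eq:tables}
1+\sigma\le u+2v.
\end{equation}

Fix a block and $d=\tau k$ as before. The \emph{ball} with centre $w$ in a grid $G$ is the set of points of $G$ within Hamming distance $\beta(\tau)k+3$ of $w$. It has $\lesssim2^{2kv(\tau)}$ points.

\begin{theorem}\label{thm:balls}
In time $2^{O(k)}$ we can find a list of $\lesssim2^{ku(\tau)}$ balls, each in a grid from Theorem \ref{thm:grids}, and assign $\lesssim2^{k(u(\tau)-u'(\tau))}$ of them to each $p\in\Omega^{X_l}$, so that $J(p,d)$ lies in the span of the potentials $[z]$ with $z$ in the balls assigned to $p$.
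\end{theorem}

\begin{proof}
Fix a listed grid $G$. The tests are the centres $w\in G$. The patterns are the points $p$ touched by $G$, and the objects are the pairs $(p,z)$ with $z\in\mathcal N(G,p)$. A centre $w$ touches $p$ if the number of kept variables at which $w$ and $p$ differ is within $5$ of $c_2k$. It serves $(p,z)$ if it touches $p$ and its ball contains $z$. There are $\phi k-O(1)$ kept variables, so by \eqref{eq:up} a uniformly random centre touches $p$ with probability $\lesssim2^{-k(u'-\sigma')}$.

Now fix an object $(p,z)$. Choose a set $I'$ of exactly $g'$ kept variables that includes every kept variable at which $z$ and $p$ differ. Divide the block into four parts:
\begin{itemize}
\item $Y_0$, the $g$ kept variables outside $I'$;
\item $Y_1$, the variables of $I'$ at which $z$ and $p$ agree;
\item $Y_2$, the variables of $I'$ at which they differ;
\item $Y_3$, the variables that are not kept, of which there are between $c_3k$ and $c_3k+2$.
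\end{itemize}
Consider the event that $w$ differs from $p$ in exactly $\lfloor\theta_0|Y_0|\rfloor$, $\lfloor\theta_1|Y_1|\rfloor$ and $\lfloor\theta_1|Y_2|\rfloor$ variables of the first three parts, and differs from $z$ in exactly $\lfloor\theta|Y_3|\rfloor$ variables of the last. By \eqref{eq:u} its probability is $\approx2^{-k(u-\sigma)}$.

On this event $w$ touches $p$, since $c_2k=\theta_0\phi_0(k-d)+\theta_1\phi_1d$ and the five roundings each lose less than one. On $Y_2$ the centre differs from $z$ exactly where it agrees with $p$. Using $\theta_1\le1-\theta_1$, the distance from $w$ to $z$ is therefore at most
\[
\theta_0g+(1-\theta_1)g'+1+\theta|Y_3|\le\beta k+3.
\]
So $w$ serves $(p,z)$.

Lemma \ref{lem:sample} now gives $\lesssim2^{k(u-\sigma)}$ centres in $G$ that serve every object and touch each pattern $\lesssim2^{k(u-\sigma-u'+\sigma')}$ times. Assign to $p$ the balls of the centres that touch it. These balls cover $\mathcal N(G,p)$. Do this for every listed grid. The two counts and the spanning property then follow from Theorem \ref{thm:grids}.
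\end{proof}

\subsection{Performing Operation \ref{op}}
\begin{algorithm}{\bf GRID-2:}
\begin{enumerate}
\item Perform Steps 1 and 2 of Algorithm \ref{alg:one}, and compute the lists of Theorem \ref{thm:balls}.
\item For each term and each block, write $\Psi_l=\sum_Q\sum_{z\in Q}\psi_l(Q,z)[z]$, where $Q$ runs over the balls assigned to $p_l$ in the list for $d_l$. The term \emph{uses} these balls and their grids.
\item For each class and each tuple of grids, compute the g-dual of $\Phi'$. For each tuple $(Q_1,\dots,Q_L)$ of listed balls in these grids, do the following:
\begin{enumerate}
\item Take the least $j\ge1$ with $|Q_1|\cdots|Q_j|\ge(|Q_1|\cdots|Q_L|)^{1/2}$. Copy the g-dual on $Q_1\times\dots\times Q_L$ into a matrix $M$, with rows indexed by $(z_1,\dots,z_j)$ and columns by $(z_{j+1},\dots,z_L)$.
\item Each term of the class that uses all of $Q_1,\dots,Q_L$ gives the vectors $f:=\bigotimes_{l\le j}\psi_l(Q_l,\cdot)$ and $f':=\bigotimes_{l>j}\psi_l(Q_l,\cdot)$. Compute all the numbers $f^\top Mf'$ by Lemma \ref{lem:mm}, and add each to the answer for its evidence.
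\end{enumerate}
\end{enumerate}
\end{algorithm}

The number $f^\top Mf'$ is the sum \eqref{eq:piece} with balls in place of grids, so correctness follows as for GRID-1.

\subsection{Time and Space Complexity}
Write $u,u',v,\sigma$ for the values at $\tau=\delta$. The $\tau_l$ of a class have mean $\delta$, so Jensen's inequality gives three bounds. There are $\lesssim2^{un}$ tuples of balls. Each term uses $\lesssim2^{(u-u')n}$ of them. Each tuple has $|Q_1|\cdots|Q_L|\lesssim2^{2vn}$.

Since $|Q_j|\le2^k$, every matrix $M$ can be padded to a square of side $K=2^{vn+O(k)}$. Summing the bound of Lemma \ref{lem:mm} over all tuples gives the time
\[
2^{O(k)}\big(2^{un}K^{\omega+\varepsilon}+m2^{(u-u')n}K^{\omega-1+\varepsilon}\big).
\]
As $\omega\ge2$, this also pays for writing down the matrices and vectors. By \eqref{eq:tables} it pays for the g-duals too. The vectors are formed one batch at a time and $K^2\le2^{n+O(k)}$, so the space is $(2^n+m)2^{O(k)}$. The exponents are thus $(u+\omega v,\ u-u'+(\omega-1)v)$.

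The triples of Theorem \ref{thm:op} come from substituting the following parameters into the definitions, with $\tau=1/(2r)$.
\begin{center}
\begin{tabular}{c|c|c|c|c|c|c|c}
$r$&$a$&$b$&$\theta$&$\beta$&$u\le$&$u'\ge$&$v\le$\\\hline
3&$(.57,.13,.30)$&$(.35,.30,.35)$&$.34$&$.2715$&$.2063$&$.1569$&$.4219$\\
4&$(.66,.02,.32)$&$(.22,.18,.60)$&$.16$&$.1018$&$.6986$&$.4902$&$.2374$\\
5&$(.69,.01,.30)$&$(.30,.07,.63)$&$.17$&$.09561$&$.9260$&$.7672$&$.2275$
\end{tabular}
\end{center}

\section{Incorporating Zeros and Integers}\label{sec:zero}
The proof of Theorem \ref{thm:jets} divides by the entries of the evidence, so we now allow these to vanish. If some $E_x$ is identically zero then the answer is zero. Otherwise consider the $n+1$ bases $\{(1,2j),(1,2j+1)\}$ for $0\le j\le n$. Their $2n+2$ vectors are pairwise non-proportional. So some basis $j$ contains no vector proportional to any $E_x$, and in that basis both coordinates of every $E_x$ are nonzero.

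Let $E'$ be the evidence with these coordinates as its entries. Let $\Phi^{(j)}$ be the g-dual of $\Phi$ on $\{2j,2j+1\}^X$, read as a potential. Then $\pair{\Phi}{E}=\pair{\Phi^{(j)}}{E'}$. Hence $n+1$ instances without zeros suffice.

Over the integers, each answer has $O(n\lambda)$ bits. By the prime number theorem for arithmetic progressions, the primes $P\equiv1\pmod r$ with $n^2<P\le(n\lambda)^{O(1)}$ have a product that exceeds twice the absolute value of any answer. We run the architecture modulo each of them and apply the Chinese remainder theorem. The number of runs, the cost of field arithmetic and the omitted powers of $P$ together contribute a factor $(n\lambda)^{O(1)}$.

\section{Implementation Details}\label{sec:imp}
\subsection{Constructing the Lists}
\begin{proof}[Proof of Lemma \ref{lem:sample}]
We may replace $\pi$ by the least fraction of tests that serves an object, which is at least $2^{-O(k)}$. Let $T$ be the total number of objects and patterns. Put $R:=\lceil\ln(2T)/\pi\rceil$ and $\Delta:=\lceil2R\pi'+\log(2T)\rceil$. Draw $R$ tests independently and uniformly, and let $\deg(p)$ be the number of them that touch $p$. Consider
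\[
U:=(\text{number of unserved objects})+\sum_p2^{\deg(p)-\Delta}.
\]
An object contributes at most $e^{-R\pi}\le1/(2T)$ to the expectation of $U$. A pattern contributes at most $(1+\pi')^R2^{-\Delta}\le1/(2T)$. So the expectation is at most $1/2$.

Choose the tests one at a time, each minimising the conditional expectation of $U$. These expectations are sums of $T$ explicit products, and are computed exactly in time $2^{O(k)}$. The final list has $U<1$, so it serves every object and touches each pattern fewer than $\Delta$ times.
\end{proof}

\subsection{Searches}
It remains to list the terms that use each tuple without storing all these lists. For each class we perform a depth-first search that chooses $G_1,\dots,G_L$ in turn and then, in GRID-2, chooses $Q_1,\dots,Q_L$ inside them. Each search node holds the terms that use every choice made so far. It has $2^{O(k)}$ children, and the list of a child is made by scanning the list of its parent. The g-dual is computed at depth $L$.

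At any depth, the number of search nodes is bounded by our bound on the number of tuples. The number that hold a given term is bounded by our bound on the number of tuples the term uses. So the search stays within the stated times. It stores at most $2L+1$ lists, each of at most $m2^{O(k)}$ terms. This completes the proof of Theorem \ref{thm:op}.

\section{Conclusion}
Soft evidence can be evaluated from a small part of a fixed collection of duals, much as ARCH-2 reads a marginal from a small part of the m-dual. For pairwise boolean models with integer entries of polynomial length, this gives exact inference in time $O(1.665^n)$ without fast matrix multiplication, and with an exponent strictly below $\omega/3$ when it is used. We do not claim that our constants are optimal, and we have not reached almost linear time for Operation \ref{op}. By \eqref{eq:gamma}, exponents $(1,0)$ would bring the exponent of inference down to $1/2$.

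\end{document}
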